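# Sharp Sparsity Inequalities for Entropy Penalization in Convex Hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal H$ be a dictionary of functions bounded by 1. Let $\hat\Lambda$ and $\Lambda$ be the mixing measures on $\mathcal H$ that minimize, over all densities, the empirical and the true risk penalized by $\varepsilon\in(0,1]$ times the negative entropy. The loss is strongly convex and has a Lipschitz second derivative. Koltchinskii and Minsker proved that the masses of $\hat\Lambda$ and $\Lambda$ outside a $d$-dimensional part of $\mathcal H$ agree up to a constant factor and an additive term, which in their bound is at least $d/(n\varepsilon)$.

We work under their covering number assumption, with $\varepsilon\ge Dn^{-1/2}$, where $D$ depends on the loss, the covering numbers and the confidence level. We reduce the additive term to $d_\varepsilon/(n^2\varepsilon^3)$, where $d_\varepsilon$ is an effective dimension, and remove it when $d_\varepsilon\le n^2\varepsilon^4$. These bounds hold for all measurable sets simultaneously, and neither the term nor the threshold can be improved in order.

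A version for a fixed set needs no covering assumption. It implies that the ratio of the two masses tends to 1 for every dictionary if $\varepsilon\gg n^{-2/5}$, and this exponent is sharp. We also refine the bounds on the random error. Finally, we show that the term $d/(n\varepsilon)$ is unavoidable if the densities may be restricted to an arbitrary convex set.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. observations in $S\times T$ with law $P$ and empirical measure $P_n$. Write $\Pi,\Pi_n$ for their marginals on $S$. The dictionary $\mathcal H$ consists of functions $h:S\to[-1,1]$ and carries a finite measure $\mu$. A probability density $\lambda$ defines the mixture $f_\lambda=\int h\,\lambda(h)\mu(dh)$. Given a loss $\ell$, put $(\ell\bullet f)(x,y)=\ell(y,f(x))$ and $\mathcal E(f)=P(\ell\bullet f)-\inf_gP(\ell\bullet g)$. We compare

$$\lambda_\varepsilon=\operatorname*{argmin}_\lambda\Big[P(\ell\bullet f_\lambda)+\varepsilon\int\lambda\log\lambda\,d\mu\Big],\qquad \hat\lambda_\varepsilon=\operatorname*{argmin}_\lambda\Big[P_n(\ell\bullet f_\lambda)+\varepsilon\int\lambda\log\lambda\,d\mu\Big].\tag{1.1}$$

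The corresponding measures are denoted by $\Lambda,\hat\Lambda$ and the mixtures by $f,\hat f$. The symmetrized Kullback–Leibler divergence is denoted by $K$.

Koltchinskii [Kol09] showed, for finite dictionaries, that $\hat\Lambda$ inherits the approximate sparsity of $\Lambda$. Koltchinskii and Minsker [KM10, Theorem 2] extended this to dictionaries whose metric entropy is bounded by a function $\Omega$. Suppose that $\mathcal H'\subset\mathcal H$ lies within distance $\rho$ of a $d$-dimensional subspace of $L_2(\Pi)$, and let $A=\mathcal H\setminus\mathcal H'$. For $\varepsilon\ge D\sqrt{\Omega(d^{-1/2})/n}$, their theorem gives, with probability at least $1-e^{-t}$,

$$\hat\Lambda(A)\le C[\Lambda(A)+R],\qquad \Lambda(A)\le C[\hat\Lambda(A)+R],\tag{1.2}$$

$$\|\hat f-f\|^2_{L_2(\Pi)}+\varepsilon K(\hat\lambda_\varepsilon,\lambda_\varepsilon)\le C\Big[\varepsilon R+\Lambda(A)\sqrt{\Omega(d^{-1/2})/n}\Big].\tag{1.3}$$

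Here $R$ is an explicit quantity with

$$R\ge\frac{d+t}{n\varepsilon}\vee\frac\rho\varepsilon\sqrt{\frac{\Omega(\rho/\sqrt d)}n}.$$

Thus (1.2) cannot resolve masses below $d/(n\varepsilon)$, however small $\Lambda(A)$ is.

Our aim is to find the correct additive term in (1.2). For fixed $\Omega$ and $t$, and $\varepsilon\ge Dn^{-1/2}$, we prove that all measurable sets $A$ of positive measure simultaneously satisfy

$$\hat\Lambda(A)\le2\Lambda(A)+\frac{Cd_\varepsilon}{n^2\varepsilon^3},\qquad \Big|\log\frac{\hat\Lambda(A)}{\Lambda(A)}\Big|\le C\Big[\frac1{\varepsilon\sqrt n}+\frac{\sqrt{d_\varepsilon}}{n\varepsilon^2}\Big].\tag{1.4}$$

The first inequality also holds with the two measures exchanged. The effective dimension satisfies $d_\varepsilon\le1+d+C(\rho^2+\Lambda(\mathcal H\setminus\mathcal H'))/\varepsilon$. Hence the first inequality gains a factor $n\varepsilon^2$ over (1.2), and the second has no additive term at all. Both dimension-dependent terms in (1.4) are attained. They come from a second-order bias, which accumulates over many atoms and shifts the weights of a few others.

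We also give a version without covering numbers, which can apply to $\varepsilon$ much smaller than $n^{-1/2}$. In addition, we identify the leading part of each of the two terms on the left of (1.3).

Our setting is narrower than that of [KM10] in three respects:

- The loss must have a Lipschitz second derivative, and its conditions are imposed on $[-2,2]$. All the losses listed in [KM10] qualify.
- We need $\varepsilon\le1$ and, for (1.4), $t\le cn\varepsilon^2$.
- We minimize over all densities, as in [Kol09], rather than over an arbitrary convex set. Proposition 2 shows that (1.4) is false for general convex sets.

Problem (1.1) also describes mean-field neural networks. In that literature, [ACS23] bounds generalization errors, and [SWLS26] proves concentration of the solution in Gaussian index models. Local risk bounds for related entropic aggregates are given in [MVZ23]. Expansions of penalized estimators were developed in [Spo12] and [BK19], and sup-norm expansions in [Spo25], under a restriction on the off-diagonal part of the Hessian. Our proof allows arbitrary correlations in the dictionary. It also covers the range in which $\log(\hat\lambda_\varepsilon/\lambda_\varepsilon)$ is not uniformly small.

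## 2 Preliminaries

**Assumptions on the loss.** Derivatives of $\ell$ refer to its second argument. We assume that $\ell$ is bounded on $T\times[-2,2]$ and that on this set, for some $M\ge1$,

$$|\ell'|\le M,\qquad M^{-1}\le\ell''\le M,\qquad \ell''(y,\cdot)\text{ is }M\text{-Lipschitz}.$$

Examples are the quadratic loss with bounded $T$, and the exponential and logit losses.

Throughout, $n\ge2$ and $0<\varepsilon\le1$. From now on, constants $C$ depend only on $M$ and may change from line to line. We assume that $(h,x)\mapsto h(x)$ is jointly measurable, that the $L_2$ spaces are separable, and that the suprema below are measurable. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L_p(\Lambda)$, except that $\|\cdot\|_\infty$ is the supremum norm. The norms of $L_2(\Pi)$ and $L_2(P_n)$ are $\|\cdot\|_\Pi$ and $\|\cdot\|_n$.

**Form of the solutions.** Sublevel sets of the negative entropy are weakly compact in $L_1(\mu)$, so both problems (1.1) have unique solutions [KM10, Proposition 2]. By convexity of the penalty, each solution remains a minimizer when the risk is replaced by its linearization at that solution. The Gibbs variational principle then gives

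$$\lambda_\varepsilon(h)\propto\exp\{-\varepsilon^{-1}P((\ell'\bullet f)h)\},\qquad \hat\lambda_\varepsilon(h)\propto\exp\{-\varepsilon^{-1}P_n((\ell'\bullet\hat f)h)\}.\tag{2.1}$$

We use these everywhere defined versions.

**The linearized problem.** Put $\ell_1=\ell'\bullet f$, $\ell_2=\ell''\bullet f$, $\bar h=h-f$ and $\phi_x(h)=\bar h(x)$. Then $\int\phi_x\,d\Lambda=0$ and $\|\phi_x\|_2\le1$. Give $L_2(\Pi)$ the equivalent Hilbert norm $|g|_*^2=P(\ell_2g^2)$, and define $\Gamma:L_2(\Lambda)\to L_2(\Pi)$ by $\Gamma a(x)=\langle a,\phi_x\rangle$. Let

$$\Sigma=\Gamma^*\Gamma=P(\ell_2\,\phi\otimes\phi),\qquad \Sigma_n=P_n(\ell_2\,\phi\otimes\phi),\qquad \Sigma_\varepsilon=\Sigma+\varepsilon I.$$

Note that $\|\Sigma_\varepsilon^{-1/2}\Gamma^*\|_{\rm op}\le1$. Define

$$\tau(h)=\min_a\big\{\varepsilon^{-1}|\bar h-\Gamma a|_*^2+\|a\|_2^2\big\}=\langle(\Gamma\Gamma^*+\varepsilon I)^{-1}\bar h,\bar h\rangle_*,\tag{2.2}$$

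$$d_\varepsilon=1+\int\tau\,d\Lambda=1+\operatorname{tr}(\Sigma\Sigma_\varepsilon^{-1}),\qquad \bar d_\varepsilon=1+\sup_h\tau(h).$$

Here $\tau$ is the leverage function of [Bac17] and $d_\varepsilon-1$ is the effective dimension of [Zha05], both computed for the centered dictionary under $\Lambda$.

The minimum in (2.2) is attained at $a_h=\Sigma_\varepsilon^{-1}\Gamma^*\bar h$. The residual $g_h=\bar h-\Gamma a_h$ satisfies

$$|g_h|_*^2\le\varepsilon\tau(h),\qquad \|a_h\|_2^2\le\tau(h),\qquad \|g_h\|_\infty\le3\bar d_\varepsilon^{1/2}.\tag{2.3}$$

As an element of $L_2(\Lambda)$, the function $h\mapsto g_h(x)$ equals $\varepsilon\Sigma_\varepsilon^{-1}\phi_x$. The vectors $\psi_x=\Sigma_\varepsilon^{-1/2}\phi_x$ satisfy

$$\|\psi_x\|_2^2\le1/\varepsilon,\qquad \Pi\langle\psi,a\rangle^2\le M\|a\|_2^2,\qquad \Pi\|\psi\|_2^2\le Md_\varepsilon.\tag{2.4}$$

The linear approximation to $\log(\hat\lambda_\varepsilon/\lambda_\varepsilon)$ is

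$$U(h)=-\varepsilon^{-1}(P_n-P)(\ell_1g_h).$$

With $\xi(h)=(P_n-P)(\ell_1\bar h)$, we have $U=-\Sigma_\varepsilon^{-1}\xi$. The identity $\varepsilon U+\Sigma U=-\xi$ holds at every $h$.

**Empirical processes.** We use symmetrization, contraction and Dudley's entropy bound [vdVW96], and write $R_n$ for the Rademacher process. We also use Talagrand's inequality [Bou02] in the following form. If $\|g\|_\infty\le B$ and $Pg^2\le\sigma^2$ for all $g$ in a class, and $Z=\sup_g|(P_n-P)g|$, then with probability at least $1-e^{-x}$,

$$Z\le C\big(\mathbb EZ+\sigma\sqrt{x/n}+Bx/n\big).\tag{2.5}$$

## 3 Bounding the dimension parameters

The next proposition relates $d_\varepsilon$ and $\bar d_\varepsilon$ to the sparsity characteristics of [KM10] and to the geometry of the dictionary.

**Proposition 1** *(a) $d_\varepsilon\le\bar d_\varepsilon\le5M/\varepsilon$.*

*(b) If a measurable set $\mathcal H'$ lies within distance $\rho$ of a $d$-dimensional subspace $L\subset L_2(\Pi)$, then*
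$$d_\varepsilon\le1+d+M\big(\rho^2+\Lambda(\mathcal H\setminus\mathcal H')\big)/\varepsilon.$$

*(c) For all $x>0$, $\tau(h)\le Mx^2/\varepsilon+1/\Lambda\{h':\|h'-h\|_\Pi\le x\}$.*

**Proof:** For (a), take $a=0$ in (2.2). For (c), take the indicator of the ball divided by its measure.

For (b), note that $V=\Gamma\Gamma^*$ is the covariance operator of $h$ under $\Lambda$. The operator $V(V+\varepsilon I)^{-1}$ is dominated by both $I$ and $V/\varepsilon$. Let $Q$ be the projection onto the complement of $L$ that is orthogonal for $|\cdot|_*$. Computing the trace separately on $L$ and on this complement gives $d_\varepsilon-1\le d+\varepsilon^{-1}\int|Qh|_*^2\,d\Lambda$. The integrand is at most $M\rho^2$ on $\mathcal H'$ and at most $M$ elsewhere. ∎

**Monotone functions.** Let $\mathcal H=\{I_{[0,s]}:s\in[0,1]\}$, with $\Pi$ and $\mu$ equal to Lebesgue measure. Suppose that $\lambda_\varepsilon$ is bounded below uniformly in $\varepsilon$. Then (c) with $x=\varepsilon^{1/4}$ gives $\bar d_\varepsilon=O(\varepsilon^{-1/2})$. Condition (II) below then allows $\varepsilon$ of order $((t+\log n)/n)^{2/3}$.

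## 4 Bounding random error

The complexity assumption of [KM10] is that, almost surely,

$$\log\mathcal N(\mathcal H;L_2(\Pi_n);x/2)\le\Omega(x),\qquad x>0,\ n\ge1,\tag{4.1}$$

where $\mathcal N$ is the covering number and $\Omega$ is nonincreasing. In place of their regular variation condition we need only its consequence

$$J:=1+\int_0^1\sqrt{\Omega(x)}\,dx<\infty.$$

Let $t\ge1$. For a number $\bar d\ge\bar d_\varepsilon$, put

$$\eta=\frac{\bar d}{n\varepsilon}.$$

We work under either of the following conditions.

**(I)** Assumption (4.1) holds, $\bar d=5M/\varepsilon$, and $\delta:=(J+\sqrt t)\sqrt\eta\le c$.

**(II)** The dictionary is arbitrary and $\eta(t+\log n)\le c$. In this case $\delta:=\sqrt{\eta t}$.

The inequality in (I) has the form $\varepsilon\ge D(J+\sqrt t)/\sqrt n$. By Proposition 1(a), condition (II) can always be met when $\varepsilon\ge D\sqrt{(t+\log n)/n}$.

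**Theorem 1** *There are $c,C>0$, depending only on $M$, with the following property. Assume (I) or (II), and let $A\subset\mathcal H$ be measurable. Then (4.2)–(4.6) hold with probability at least $1-e^{-t}$.*

*For all $b\ge C\delta$,*

$$\hat\Lambda(A)\le e^b\Lambda(A)+\frac{C\eta}b\,\frac{d_\varepsilon}{n\varepsilon},\qquad \Lambda(A)\le e^b\hat\Lambda(A)+\frac{C\eta}b\,\frac{d_\varepsilon}{n\varepsilon}.\tag{4.2}$$

*With $\beta=C(\delta+\eta\sqrt{d_\varepsilon})$ under (I), and $\beta=C(\delta+\eta\sqrt{d_\varepsilon}+\eta^2d_\varepsilon)$ under (II),*

$$e^{-\beta}\Lambda(A)\le\hat\Lambda(A)\le e^\beta\Lambda(A).\tag{4.3}$$

*Moreover,*

$$\|\hat f-f-\Gamma U\|_\Pi^2+\varepsilon\Big(K(\hat\lambda_\varepsilon,\lambda_\varepsilon)^{1/2}-\|U\|_2\Big)^2\le C\eta\,\frac{d_\varepsilon+t^2}n,\tag{4.4}$$

$$\|\Gamma U\|_\Pi^2+\varepsilon\|U\|_2^2\le C\,\frac{d_\varepsilon+t}n,\tag{4.5}$$

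$$|\mathcal E(\hat f)-\mathcal E(f)|\le C\Big[\frac{d_\varepsilon+t}n+\sqrt{\mathcal E(f)\,\frac{\eta d_\varepsilon+t}n}\Big].\tag{4.6}$$

*Under (I), the event does not depend on $A$.*

To compare with (1.2), assume (I), take $A=\mathcal H\setminus\mathcal H'$ and $b=1/2$, and apply Proposition 1(b). After decreasing $c$ if necessary, we obtain

$$\hat\Lambda(A)\le2\Lambda(A)+\frac C{n\varepsilon^2}\Big[\frac{d+1}{n\varepsilon}+\frac{\rho^2}{n\varepsilon^2}\Big],$$

and the same with the measures exchanged.

By (4.4) and (4.5), the left side of (1.3) is at most $C(d_\varepsilon+t)/n$. Inequality (4.4) says more: it gives the leading part of each term, with a squared remainder smaller than this bound by a factor $\eta t$. Finally, Proposition 1 of [KM10] leads to the cross term $\sqrt{\mathcal E(f)d/n}$ in the random error. In (4.6), the dimension in this term is multiplied by $\eta$.

**Proof:** We first describe the plan. We correct $U$ to a function $W$ for which $e^W\lambda_\varepsilon$ has exactly the Gibbs form of $\hat\lambda_\varepsilon$ in (2.1). This auxiliary density is similar to the proximal Gibbs distribution of [NWS22]. We then subtract optimality conditions, as in [Kol09, KM10], but compare $\hat\lambda_\varepsilon$ with $e^W\lambda_\varepsilon$ instead of $\lambda_\varepsilon$. The first-order noise cancels in this comparison.

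It suffices to obtain failure probability $Ce^{-t}$, since $t$ can then be multiplied by a constant. No constant $C$ below depends on $c$, which is chosen last. The measures $\Lambda$ and $\hat\Lambda$ are equivalent, so we may assume $\Lambda(A)>0$. Put $\nu=\Lambda(\cdot\mid A)$ and

$$\kappa=\frac{d_\varepsilon+t}{n\varepsilon},\qquad r=\eta\,\frac{d_\varepsilon+t^2}{n\varepsilon}.$$

Since $1\le d_\varepsilon\le\bar d$ and $\eta t\le c$,

$$t\le n\varepsilon,\qquad \kappa^2\le2r\le4c^2,\qquad r\ge\varepsilon r\ge n^{-2}.\tag{4.7}$$

Define

$$W=-\varepsilon^{-1}(\xi+\Sigma_nU)=U-\varepsilon^{-1}(\Sigma_n-\Sigma)U.$$

Both $U$ and $W$ are bounded functions with zero $\Lambda$-mean.

**Lemma 2** *With probability at least $1-3e^{-t}$,*

$$\|\Sigma_\varepsilon^{1/2}U\|_2^2\le C\varepsilon\kappa,\qquad \|U\|_4^4+\|W-U\|_2^2\le Cr,\qquad \|\Gamma U\|_\infty\le1,\qquad \|(\Gamma U)^2\|_n^2\le C\varepsilon r.$$

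*In particular, (4.5) holds.*

**Proof:** The quantities $\|\Sigma_\varepsilon^{1/2}U\|_2$ and $\|(\Sigma_n-\Sigma)\Sigma_\varepsilon^{-1/2}\|_{\rm op}$ are suprema of the empirical process over the functions $\ell_1\langle\psi,a\rangle$ and $\ell_2\langle\phi,a'\rangle\langle\psi,a\rangle$, respectively, where $\|a\|_2,\|a'\|_2\le1$. By (2.4), both have expectation at most $C\sqrt{d_\varepsilon/n}$. For the second, we bound the operator norm by the Hilbert–Schmidt norm. Inequality (2.5) with $\sigma=C$ and $B=C\varepsilon^{-1/2}$ bounds both by $C\sqrt{\varepsilon\kappa}$.

It follows that $\|W-U\|_2\le C\kappa$ and $\|\Gamma U\|_\infty\le\|U\|_2\le C\sqrt\kappa\le1$. Also

$$\|\Gamma U\|_n^2\le M\big(\langle\Sigma U,U\rangle+\varepsilon\|W-U\|_2\|U\|_2\big)\le C\varepsilon\kappa,$$

so that $\|(\Gamma U)^2\|_n^2\le C\varepsilon\kappa^2\le C\varepsilon r$.

It remains to bound $\|U\|_4$. By (2.3),

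$$\mathbb EU(h)^4\le C(n\varepsilon)^{-4}\big[n^2\varepsilon^2\tau(h)^2+n\bar d\varepsilon\tau(h)\big]\le C\eta\,\frac{\tau(h)}{n\varepsilon}.$$

Hence $\mathbb E\|U\|_4^4\le Cr$. Next, $\varepsilon\|U\|_4$ is the supremum of the empirical process over the functions $\ell_1\int a(h)g_h\,d\Lambda$ with $\|a\|_{4/3}\le1$. We find the parameters in (2.5) from Hölder's inequality and $\|\cdot\|_4^2\le\|\cdot\|_2\|\cdot\|_\infty$.

- The function $h\mapsto g_h(x)$ has $L_2$ norm at most 1 and is bounded by $3\sqrt{\bar d}$. So we may take $B=C\bar d^{1/4}$.
- For $|g|_*\le1$, the function $h\mapsto\langle g,g_h\rangle_*$ equals $\varepsilon\Sigma_\varepsilon^{-1}\Gamma^*g$. It has $L_2$ norm at most $\sqrt\varepsilon$ and is bounded by $\sqrt{\varepsilon\bar d}$. By duality, we may take $\sigma=C\sqrt\varepsilon\,\bar d^{1/4}$.

Therefore $\|U\|_4\le Cr^{1/4}+C\bar d^{1/4}\sqrt{t/(n\varepsilon)}\le Cr^{1/4}$. ∎

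**Lemma 3** *With probability at least $1-Ce^{-t}$, there is a measurable function $N\ge|U|\vee|W|$ on $\mathcal H$ such that*

$$\int e^{2N}d\nu\le e^{C\delta},\qquad \int_{\{N>1/10\}}e^{3N}d\Lambda\le n^{-4}.\tag{4.8}$$

*Under (I), one can take $N\equiv C\delta$ on an event that does not depend on $A$. Under (II), $N$ also satisfies $\|g_h\|_n\le\sqrt\varepsilon\,(C\sqrt{\bar d}+N(h))$ for all $h$.*

**Proof:** Assume (I). By Dudley's bound, the expected supremum of $|(P_n-P)g|$ is at most $CJ/\sqrt n$ over each of the classes $\{\ell_1\bar h\}$ and $\{\ell_2\bar h\bar h'\}$. We claim the same for $\{\ell_1\Gamma a_h\}$.

Since $\Gamma a_h=\langle\psi,\Sigma_\varepsilon^{-1/2}\Gamma^*\bar h\rangle$, we have

$$\|\Gamma a_h\|_n\le Q|\bar h|_*,\qquad \|\Gamma a_h-\Gamma a_{h'}\|_n\le Q|h-h'|_*,\qquad Q^2:=\|\Pi_n(\psi\otimes\psi)\|_{\rm op}.$$

By (2.4), $\mathbb EQ^2\le M+(\Pi\|\psi\|_2^4/n)^{1/2}\le C$. Applying the law of large numbers to finite separated sets, we deduce from (4.1) that $\log\mathcal N(\mathcal H;L_2(\Pi);x)\le\Omega(x)$. Symmetrization and Dudley's bound, conditionally on the data, prove the claim.

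Now (2.5) gives

$$\varepsilon\|U\|_\infty+\sup_{h,h'}|(P_n-P)(\ell_2\bar h\bar h')|\le C(J+\sqrt t)/\sqrt n\le C\varepsilon\delta.$$

The second term is the supremum of the kernel of $\Sigma_n-\Sigma$. On the event of Lemma 2, we get $\|W-U\|_\infty\le C\delta\|U\|_1\le C\delta$. So we may take $N\equiv C\delta\le1/10$.

Assume (II), and define

$$N(h)=|U(h)|+\varepsilon^{-1/2}\|(P_n-P)(\ell_2\bar h\psi)\|_2+\varepsilon^{-1/2}\big(\|g_h\|_n-2\|g_h\|_\Pi\big)_+.$$

The bound on $\|g_h\|_n$ follows from (2.3). We have

$$\varepsilon(U-W)(h)=\langle(P_n-P)(\ell_2\bar h\psi),\Sigma_\varepsilon^{1/2}U\rangle,$$

so $|W|\le N$ on the event of Lemma 2.

Fix $h$. Apply (2.5) to $\ell_1g_h$, to the class $\{\ell_2\bar h\langle\psi,a\rangle:\|a\|_2\le1\}$, and to $g_h^2$. For all $x\ge1$ this gives $N(h)\le C(\sqrt{\eta x}+\eta x)$ with probability at least $1-3e^{-x}$. Integrating the tail, we find $c_1,C_1>0$ such that

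$$\mathbb Ee^{\theta N(h)}\le C_1e^{C_1\theta^2\eta},\qquad0\le\theta\le c_1/\eta.$$

By Markov's inequality, the integral of $e^{\theta N}$ against a fixed probability measure is at most $C_1e^{C_1\theta^2\eta+t}$, with probability at least $1-e^{-t}$.

For $\nu$, take $\theta=\sqrt{t/\eta}\ge2$. Jensen's inequality gives the first part of (4.8). For $\Lambda$, take $\theta=\min\{c_1,1/(20C_1)\}/\eta\ge3$. The second integral in (4.8) is then at most $2C_1e^{t-\theta/20}$, which is at most $n^{-4}$ by (II). ∎

From now on we work on the events of Lemmas 2 and 3. Put

$$u=\log(\hat\lambda_\varepsilon/\lambda_\varepsilon),\qquad v=u-W,\qquad \Phi=e^Wv(e^v-1)\ge0,$$

$$p=e^u-1-U,\qquad q=e^W-1-U,\qquad s=\ell'\bullet\hat f-\ell_1-\ell_2\Gamma U.$$

Then $\int p\,d\Lambda=0$ and $\Gamma p=\hat f-f-\Gamma U$. By (2.1) and the definition of $W$,

$$v(h)=\bar v-\varepsilon^{-1}P_n(s\bar h),\qquad \bar v=\int v\,d\Lambda.\tag{4.9}$$

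Let $G=\{N\le1/10\}$ and $\Delta=U^2+|W-U|$. On $G$,

$$\Phi\ge\tfrac12\min(v^2,|v|),\qquad |q|\le W^2+|W-U|\le\min(\tfrac14,2\Delta).\tag{4.10}$$

Off $G$ we have $|q|\le2e^N$. Lemma 2 and (4.8) therefore give $\|\Delta\|_2^2+\|q\|_2^2\le Cr$.

**Lemma 4** *On these events,*

$$\int\Phi\,d\Lambda\le Cr,\qquad \|\Gamma p\|_n^2+\|s\|_n^2\le C\varepsilon r,\qquad \|v\|_\infty\le C\sqrt{r/\varepsilon}\le C\sqrt n.$$

**Proof:** Multiply (4.9) by $p=e^W(e^v-1)+q$ and integrate. This gives

$$\varepsilon\int\Phi\,d\Lambda+P_n(s\,\Gamma p)=-\varepsilon\int qv\,d\Lambda.\tag{4.11}$$

Since $|f+\Gamma U|\le2$, we may add and subtract $\ell'\bullet(f+\Gamma U)$ in $s$. We get $s=\omega\,\Gamma p+s_0$, where $M^{-1}\le\omega\le M$ and $|s_0|\le M(\Gamma U)^2/2$. By Lemma 2,

$$P_n(s\,\Gamma p)\ge\frac{\|\Gamma p\|_n^2}{2M}-C\varepsilon r,\qquad \|s\|_n\le M\|\Gamma p\|_n+C\sqrt{\varepsilon r}.\tag{4.12}$$

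By (4.9), the oscillation of $v$ is at most $2\|s\|_n/\varepsilon$. The number $Z=\int e^Wd\Lambda=1+\int q\,d\Lambda$ lies in $[1,1+C\sqrt r]$. Since $\int e^ve^Wd\Lambda=1$, we have $\inf v\le-\log Z\le\sup v$. Hence

$$\varepsilon\|v\|_\infty\le C\big(\|\Gamma p\|_n+\sqrt{\varepsilon r}\big).\tag{4.13}$$

On $G$, (4.10) gives $|qv|\le q^2+\frac14\min(v^2,|v|)\le q^2+\Phi/2$. Off $G$, we use (4.8) and (4.13). Substituting in (4.11), we obtain

$$\frac\varepsilon2\int\Phi\,d\Lambda+\frac{\|\Gamma p\|_n^2}{2M}\le C\varepsilon r+Cn^{-4}\big(\|\Gamma p\|_n+\sqrt{\varepsilon r}\big).$$

As $n^{-4}\le\sqrt{\varepsilon r}$, the left side is at most $C\varepsilon r$. The other bounds follow from (4.12) and (4.13). ∎

To pass from $\|\Gamma p\|_n$ to $\|\Gamma p\|_\Pi$ we use a localization argument of the kind found in [BBM05]. Let $\Psi(x)=|x|\log(1+|x|)$. Considering the cases $|y|\le\log(1+|x|)$ and $|x|\le e^{|y|}-1$, we see that

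$$|xy|\le\Psi(x)+y^2e^{|y|}.\tag{4.14}$$

**Lemma 5** *Fix $\varrho\in(0,1]$. With probability at least $1-e^{-t}$, every $a\in L_2(\Lambda)$ with $\int\Psi(a)\,d\Lambda\le\varrho$ and $\|\Gamma a\|_n^2<\varepsilon\varrho/2$ satisfies $\|\Gamma a\|_\Pi^2\le\varepsilon\varrho$.*

**Proof:** Let $\mathcal A$ be the set of $a$ with $\int\Psi(a)\,d\Lambda\le\varrho$ and $\|\Gamma a\|_\Pi^2\le\varepsilon\varrho$. Taking $y=\sqrt\varrho$ in (4.14) gives $\|\Gamma a\|_\infty\le2\|a\|_1\le8\sqrt\varrho$ on $\mathcal A$. Write

$$\Gamma a=\int a(h)g_h\,d\Lambda+\langle\Sigma_\varepsilon^{-1/2}\Sigma a,\psi\rangle.$$

We have $\|\Sigma_\varepsilon^{-1/2}\Sigma a\|_2\le|\Gamma a|_*\le C\sqrt{\varepsilon\varrho}$. So the second term contributes at most $C\sqrt{\varepsilon\varrho d_\varepsilon/n}$ to $\mathbb E\sup_{\mathcal A}|R_n(\Gamma a)|$.

For the first term, use (4.14) with $y=\theta R_n(g_h)$ and $\theta=\sqrt{n\varrho/(\varepsilon\bar d)}$. By (2.3), $y/\sqrt\varrho$ is a sum of independent centered variables, each bounded by 3, with total variance at most $M$. Thus $\mathbb Ey^2e^{|y|}\le C\varrho$, and the first term contributes at most $C\varrho/\theta$. Altogether,

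$$\mathbb E\sup_{\mathcal A}|R_n(\Gamma a)|\le C\varepsilon\sqrt{\varrho\eta}.$$

Symmetrization, contraction and (2.5) now give

$$\sup_{\mathcal A}|(\Pi_n-\Pi)(\Gamma a)^2|\le C\varrho\big(\varepsilon\sqrt\eta+\sqrt{\varepsilon t/n}+t/n\big)\le\varepsilon\varrho/2.$$

If some $a$ violated the lemma, we could scale it down until $\|\Gamma a\|_\Pi^2=\varepsilon\varrho$. It would then belong to $\mathcal A$ and contradict the last display. ∎

We now derive the remaining assertions of the theorem.

*Inequality (4.3).* Put $\vartheta=\sqrt{\bar dr}=\eta\sqrt{d_\varepsilon+t^2}$, so that $\vartheta\le\eta\sqrt{d_\varepsilon}+\delta$. Under (I), Lemma 4 gives $|u|\le N+V$ with $V=C\vartheta$.

Under (II), insert $\bar h=g_h+\Gamma a_h$ in (4.9). By (4.9) again, $P_n(s\,\Gamma a_h)=-\varepsilon\langle a_h,v-\bar v\rangle$. Hence

$$v(h)=\bar v+\langle a_h,v-\bar v\rangle-\varepsilon^{-1}P_n(sg_h).$$

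By Lemmas 3 and 4, the last term is at most $C\vartheta+C\sqrt r\,N(h)\le C\vartheta+N(h)$ in absolute value. Therefore

$$|v|\le N+V,\qquad V:=2\sqrt{\bar d}\,\|v\|_2+C\vartheta.$$

On $G$, this and (4.10) give $v^2\le2(1+V)\Phi$. The integral of $v^2$ off $G$ is at most $Cn^{-3}\le Cr$. Thus $\|v\|_2^2\le C(1+V)r$. It follows that $V\le C\vartheta\sqrt{1+V}$, and so $V\le C(\vartheta+\vartheta^2)$.

In both cases $|u|\le2N+V$. Since $\hat\Lambda(A)/\Lambda(A)=\int e^ud\nu$, inequality (4.3) follows from (4.8), with Jensen's inequality for the lower bound.

*Inequality (4.2).* If $t^2>d_\varepsilon$, then $\eta\sqrt{d_\varepsilon}\le\eta t\le\delta$, and (4.2) follows from (4.3). Otherwise $r\le2\eta d_\varepsilon/(n\varepsilon)$. For all real $v$ and all $b>0$,

$$e^v\le e^{b/2}+\frac2b\,v(e^v-1),\qquad1\le e^{b/2+v}+\frac2b\,v(e^v-1).$$

Multiply by $e^W$ and integrate over $A$. With $I_A=\int_Ae^Wd\Lambda$, Lemma 4 gives

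$$\hat\Lambda(A)\le e^{b/2}I_A+Cr/b,\qquad I_A\le e^{b/2}\hat\Lambda(A)+Cr/b.$$

By (4.8), $|\log(I_A/\Lambda(A))|\le C\delta$. This proves (4.2).

*Inequality (4.4).* Let $\chi(x)=\operatorname{sign}(x)\sqrt{x(e^x-1)}$. This function is smooth, with $\chi(x)=x+O(x^2)$ near zero, and $K(\hat\lambda_\varepsilon,\lambda_\varepsilon)=\|\chi(u)\|_2^2$.

On $G$ we have $|\chi(u)-\chi(W)|\le C\sqrt\Phi$. For $|v|\le1$ this follows from smoothness and (4.10). For $|v|>1$, both $\chi(u)^2$ and $\chi(W)^2$ are at most $4\Phi$. Also $|\chi(W)-U|\le C\Delta$ on $G$.

Off $G$, we distinguish the cases $u\le0$, $0<u\le2N+1$ and $v>N+1$, which together cover all possibilities. They give $\chi(u)^2\le|u|+Ce^{3N}+4\Phi$. By (4.8) and Lemma 4,

$$\int_{\mathcal H\setminus G}\big(\chi(u)^2+U^2\big)\,d\Lambda\le Cr.\tag{4.15}$$

Hence $\|\chi(u)-U\|_2^2\le Cr$, which bounds the second term of (4.4).

For the first term, we use

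$$\Psi(x+y)\le4\Psi(x)+4\Psi(y),\qquad \Psi(x)\le x^2,\qquad \Psi(e^x-1)\le\chi(x)^2.$$

These give $\Psi(p)\le C(\Phi+q^2)$ on $G$ and $\Psi(p)\le4\chi(u)^2+4U^2$ off $G$. Thus $\int\Psi(p)\,d\Lambda\le Cr$. Lemma 5, with $\varrho$ a sufficiently large constant multiple of $r$, yields $\|\Gamma p\|_\Pi^2\le C\varepsilon r$. This proves (4.4).

*Inequality (4.6).* Let $\gamma(x)=\mathbb E(\ell_1\mid X=x)$. Comparing the risks of $f$ and $f-\gamma/M$ shows that $\|\gamma\|_\Pi^2\le2M\mathcal E(f)$. By Taylor's formula,

$$|\mathcal E(\hat f)-\mathcal E(f)|\le|\Pi(\gamma\,\Gamma U)|+\|\gamma\|_\Pi\|\Gamma p\|_\Pi+\tfrac M2\|\hat f-f\|_\Pi^2.$$

The first term equals $|(P_n-P)(\ell_1\langle\psi,a\rangle)|$ for the nonrandom vector $a=\Pi(\gamma\psi)$, which satisfies $\|a\|_2\le\sqrt M\|\gamma\|_\Pi$. By (2.5), this term is at most $C\|\gamma\|_\Pi\sqrt{t/n}$ with probability at least $1-e^{-t}$. The other terms are bounded by (4.4) and (4.5), using $\eta t^2\le t$. ∎

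## 5 Lower bounds

In this section $\ell(y,z)=(y-z)^2/2$, the design $X$ is uniform on a discrete cube with coordinates $\pm1$, and $Y$ is a random sign independent of $X$. The measure $\mu$ will be a probability measure whose mixture is zero. Then $\lambda_\varepsilon\equiv1$ and $\Lambda=\mu$. The Euclidean norm is denoted by $|\cdot|$. The matrix $\hat G=P_n(XX^\top)$ satisfies $\mathbb E\|\hat G-I\|_{\rm op}^2\le d^2/n$ if the cube has dimension at most $d$.

**Theorem 6** *There is a numerical constant $c>0$ with the following property. Suppose that*

$$1\le d\le c\bar d,\qquad \bar d\le1/\varepsilon,\qquad \eta=\frac{\bar d}{n\varepsilon}\le c,\qquad1\le b\le c\eta\sqrt d.$$

*Then there are a dictionary of at most $3d$ functions, a measure $\mu$ and a set $A$ with $\Lambda(A)>0$, such that $d_\varepsilon\le1+d$, $\bar d_\varepsilon\le1+\bar d$ and, with probability at least $3/4$,*

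$$\hat\Lambda(A)\ge e^b\Lambda(A)+\frac{c\eta}b\,\frac d{n\varepsilon}.$$

In this range the additive term of (4.2) therefore has the correct order, including its dependence on $b$. Taking $b=c\eta\sqrt d$ shows that the term $\eta\sqrt{d_\varepsilon}$ in (4.3) is also necessary. For fixed $t$, the examples satisfy (II) when $\eta\log n$ is small. They satisfy (I) when $\bar d=1/\varepsilon$ and $\eta\log d$ is small.

**Proof:** Put $B=b+3$, $C_0=2\cdot10^4$ and

$$m=\lceil(C_0B/\eta)^2\rceil,\qquad k=\lfloor d/(m+1)\rfloor,\qquad \gamma=m^{-1/2},\qquad \sigma^2=\varepsilon\bar d\le1.$$

For small $c$ we have $k\ge1$ and $k\ge\eta^2d/(4C_0^2B^2)$.

The cube has $k$ blocks of $m+1$ coordinates, and the atoms are $h_\theta(x)=\sigma\,\theta\cdot x$. A block with basis vectors $e_0,\dots,e_m$ contributes the following vectors $\theta$:

| Vector | $\mu$-mass of each |
|---|---|
| $(\pm e_j+\gamma e_0)/2$, $\ 1\le j\le m$ | $1/\bar d$ |
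| $-\gamma e_0/2$ | $2m/\bar d$ |
| $\pm e_0$ | $Be^{-B}/\bar d$ |

Over all blocks, these masses total at most $4d/\bar d<1$. The remaining mass is placed at $\theta=0$. All atoms are bounded by 1, and $\int\theta\,d\mu=0$. We have $\tau\le\sigma^2/\varepsilon=\bar d$, and $\Sigma$ has rank at most $d$. Let $A$ consist of the $k$ atoms $-e_0$.

*The equations for the solution.* By (2.1), $\hat\lambda_\varepsilon(\theta)=e^{s\cdot\theta}/Z$, where

$$s+\hat Gw=z,\qquad w=\bar d\int\theta\,d\hat\Lambda,\qquad z=\frac\sigma\varepsilon P_n(YX).$$

The coordinates of $z$ are independent, with $\mathbb Ez_j^2=\eta$ and $\mathbb Ez_j^4\le3\eta^2$. Since $d^2/n\le c^2\eta$, with probability at least $0.9$ we have

$$|z|^2\le20\eta d,\qquad \|\hat G-I\|_{\rm op}^2\le20c^2\eta\le1/4.$$

On this event,

$$0\le\bar d\log Z\le\bar d\,K(\hat\lambda_\varepsilon,\lambda_\varepsilon)=s\cdot w\le|z||w|-|w|^2/2.$$

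Hence $|w|\le2|z|$ and $1\le Z\le2$. The vector $\pi=(\hat G-I)w$ satisfies $|\pi|^2\le1600c^2\eta^2d\le kB^2/4$. So on at least $3k/4$ blocks, the restriction of $\pi$ has norm at most $B$.

Call a block regular if

$$|z_0|\le1,\qquad \sum_{j=1}^m(1\wedge z_j^2)\ge m\eta/4.$$

We have $\mathbb E(1\wedge z_j^2)\ge\eta-3\eta^2\ge\eta/2$. By Chebyshev's inequality, a block is irregular with probability at most $\eta+8/(m\eta)\le2\eta$. By Markov's inequality, at least $3k/4$ blocks are regular with probability at least $0.9$. Thus, with probability at least $3/4$, the bounds above hold and at least $k/2$ blocks have both properties.

*The bias in one block.* Fix such a block and put $y=z-\pi=s+w$. Since $\sqrt{m\eta}\ge4B$,

$$|y_0|\le2B,\qquad \sum_{j=1}^m(1\wedge y_j^2)\ge m\eta/16.$$

Computing $w$ from the table gives, for $1\le j\le m$,

$$y_j=s_j+Z^{-1}e^{\gamma s_0/2}\sinh\frac{s_j}2,\tag{5.1}$$

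and

$$y_0=s_0+Z^{-1}\Big[\gamma e^{\gamma s_0/2}\sum_{j=1}^m\Big(\cosh\frac{s_j}2-1\Big)+2m\gamma\sinh\frac{\gamma s_0}2+2Be^{-B}\sinh s_0\Big].\tag{5.2}$$

We claim that $s_0\le-B$. Suppose not. If $s_0\ge0$, then (5.2) gives $s_0\le2B$. So in any case $|\gamma s_0|\le1$, and (5.1) implies $|s_j|\ge(1\wedge|y_j|)/2$. The sum in (5.2) therefore contributes at least

$$\frac{\gamma e^{-1/2}}2\cdot\frac1{32}\cdot\frac{m\eta}{16}\ge\frac{\sqrt m\,\eta}{1700}\ge11B$$

to $y_0$. The other three terms contribute at least $-B$, $-2B$ and $-B$. Thus $y_0\ge7B$, a contradiction.

In each such block, the atom $-e_0$ consequently has $\hat\Lambda$-mass at least $B/(2\bar d)$. Hence $\hat\Lambda(A)\ge kB/(4\bar d)$, whereas $e^b\Lambda(A)=e^{-3}kB/\bar d$. The difference is at least

$$\frac{kB}{8\bar d}\ge\frac\eta{32C_0^2B}\,\frac d{n\varepsilon}.$$

Since $B\le4b$, the theorem follows. ∎

**Corollary 7** *Consider a sequence of problems (1.1) with fixed $M$ and $\varepsilon=\varepsilon_n\le1$.*

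*(a) If $n^{2/5}\varepsilon_n\to\infty$, then $\hat\Lambda(A_n)/\Lambda(A_n)\to1$ in probability, for all dictionaries and all nonrandom sets $A_n$ of positive measure.*

*(b) If $n^{2/5}\varepsilon_n\to0$ and $n^{1/2}\varepsilon_n\to\infty$, then there are problems and sets $A_n$ for which, with probability at least $3/4$, this ratio exceeds a sequence tending to infinity.*

**Proof:** For (a), apply (4.3) under (II) with $\bar d=5M/\varepsilon_n$ and $t=\log n$. Then $\delta\to0$ and $\eta\sqrt{d_\varepsilon}\le C/(n\varepsilon_n^{5/2})\to0$. For (b), apply Theorem 6 with $\bar d=1/\varepsilon_n$, $d=c\bar d$ and $b=c\eta\sqrt d\to\infty$. ∎

It remains to justify minimizing over all densities. The next result shows that, under arbitrary convex constraints, the term $d/(n\varepsilon)$ in (1.2) is needed whatever the multiplicative constant.

**Proposition 2** *There is a numerical constant $c>0$ with the following property. Let $d$ be an integer with $1/c\le d\le c/\varepsilon$. Let $n\varepsilon^2\ge1$ and $b\ge1$, and put $a=d/(bn\varepsilon)$. Then there are a dictionary spanning a $d$-dimensional subspace of $L_2(\Pi)$, a measure $\mu$, a closed convex set $\mathbb D$ of densities and a set $A$, such that the solutions over $\mathbb D$ satisfy $\Lambda(A)=e^{-b}a$ and, with probability at least $3/4$, $\hat\Lambda(A)\ge a/800$.*

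**Proof:** Take the coordinate functions $\pm x_j$, $j\le d$, each with mass $\varepsilon$. Add a $\Pi$-null point to $S$, and let $A$ consist of its indicator, with mass $e^{-b}a$. Since $a\le d\varepsilon\le c$, the remaining mass is at least $1/2$. We place it at the zero function. Every mixture equals $\theta_\lambda\cdot x$ almost everywhere, for some vector $\theta_\lambda$. Let

$$\mathbb D=\Big\{\lambda:\int_A\lambda\,d\mu\ge\frac{|\theta_\lambda|^2}{b\varepsilon}\Big\}.$$

This set contains the constant density, so $\lambda_\varepsilon\equiv1$. With $\zeta=P_n(YX)$, the empirical objective is, up to a constant,

$$-\zeta\cdot\theta_\lambda+\tfrac12\theta_\lambda\cdot\hat G\theta_\lambda+\int\varepsilon(\lambda\log\lambda-\lambda+1)\,d\mu.$$

With probability at least $3/4$, we have $d/(2n)\le|\zeta|^2\le2d/n$ and $\|\hat G\|_{\rm op}\le2$.

On this event, put $\theta=\zeta/10$ and $\alpha=|\theta|^2/(b\varepsilon)\le a$. Starting from $\mu$, move mass $|\theta_j|$ from the zero function to $\operatorname{sign}(\theta_j)x_j$ for each $j$, and move mass $\alpha$ from the zero function to $A$. The resulting density is in $\mathbb D$. Since $x\log x-x+1\le\min\{(x-1)^2,(x-1)\log x\}$, its penalty is at most

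$$|\theta|^2+2b\varepsilon\alpha+2\varepsilon\big(\sqrt d\,|\theta|+\alpha\big)^2\le4|\theta|^2.$$

Its objective is therefore at most $-\zeta\cdot\theta+5|\theta|^2=-|\zeta|^2/20$. The vector $\hat\theta$ of the minimizer must then satisfy $\zeta\cdot\hat\theta\ge|\zeta|^2/20$, so that $|\hat\theta|^2\ge d/(800n)$. The constraint gives $\hat\Lambda(A)\ge a/800$. ∎

## References

[ACS23] G. Aminian, S. N. Cohen, and Ł. Szpruch. Mean-field analysis of generalization errors. arXiv:2306.11623, 2023.

[Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, 18:1–38, 2017.

[BBM05] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33(4):1497–1537, 2005.

[BK19] P. C. Bellec and A. K. Kuchibhotla. First order expansion of convex regularized estimators. arXiv:1910.05480, 2019.

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334(6):495–500, 2002.

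[KM10] V. Koltchinskii and S. Minsker. Sparse recovery in convex hulls of infinite dictionaries. In *Proceedings of COLT*, 2010.

[Kol09] V. Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.*, 37(3):1332–1359, 2009.

[MVZ23] J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Local risk bounds for statistical aggregation. arXiv:2306.17151, 2023.

[NWS22] A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *Proceedings of AISTATS*, 2022.

[Spo12] V. Spokoiny. Penalized maximum likelihood estimation and effective dimension. arXiv:1205.0498, 2012.

[Spo25] V. Spokoiny. Marginal minimization and sup-norm expansions in perturbed optimization. arXiv:2505.02562, 2025.

[SWLS26] Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

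[vdVW96] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[Zha05] T. Zhang. Learning bounds for kernel regression using effective data dimensionality. *Neural Comput.*, 17(9):2077–2098, 2005.
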